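# Deterministic mirror descent with one oracle call per iteration for convex problems with many Lipschitz constraints in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the total cost of mirror descent for convex problems with $M$ nonsmooth Lipschitz constraints. The known adaptive method makes $N=O(\varepsilon^{-2})$ iterations, but may evaluate $MN$ individual constraints. A deterministic modification is proposed that works in any norm and evaluates one functional per iteration. Its cost is of order $N+M\beta/\varepsilon$, where $\beta$ is a martingale transform constant of the dual norm, provided the Lagrange multipliers are bounded. Without any regularity assumption, only a doubly logarithmic factor is lost. Non-Lipschitz objective functionals are also considered. Matching lower bounds are proved for the simplex and for $\ell_p$ and Schatten balls, $1\le p\le2$, of large dimension. On the $n$-dimensional simplex the optimal cost is of order $(M/\varepsilon+1/\varepsilon^2)\ln n$.

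**Keywords:** mirror descent, functional constraints, productive step, control step, Burkholder function, lower oracle bounds.

## Introduction

Methods that switch between subgradient steps for the objective and for a violated constraint go back to [1], and their mirror descent form to [2]. Adaptive steps and stopping rules were given in [3]. Stonyakin, Alkousa, Stepanov and Barinov [4] showed that any violated constraint may be used on a non-productive step. Their Theorem 1 gives an $\varepsilon$-solution within $\lceil N\rceil$ iterations, where
$$N=\frac{2\max\{M_f^2,M_g^2\}\Theta_0^2}{\varepsilon^2}.$$
However, all $M$ constraints are checked before each productive step, so the bound on individual evaluations is $O(MN)$. Later variants [5, 6] retain this check.

Smaller bounds are known for randomized methods. In the Euclidean norm, a maximum of $M$ functionals can be minimized with $\widetilde O(M\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations [7], which is nearly optimal [8]. The simplex is treated in [9] for smooth functionals. Sampling also helps when many functionals are nearly active [10]. Deterministic minimization of an average in the Euclidean norm needs $\Omega(M/\varepsilon)$ calls, and this is attained with a proximal oracle [11]. We know of no published deterministic bound below $MN$ for the high-dimensional problem of [4].

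The present paper obtains such a bound for an arbitrary norm and prox-function. Let $R$ be the radius of the domain, let $\beta$ be the constant defined in Section 1, and put
$$K=M\beta M_gR/\varepsilon .$$
The product $MN$ is replaced by $O(N+K\ln(2+\Lambda))$ in Theorem 1, and by $O((N+K)\ln\ln(16+\Lambda))$ in Corollary 1. Here $\Lambda$ may be a bound on the sum of the multipliers, and $\Lambda=2M_fR/\varepsilon$ is always admissible. Theorem 2 covers non-Lipschitz objectives. Theorem 3 shows that $N+K$ is optimal for the standard prox-structures, including the dependence on dimension. It also shows that no deterministic bound in terms of $M$ and $N$ alone can improve on $MN$ in general. A geometric parameter such as $\beta$ is therefore necessary.

Several ideas are borrowed. The special functions of Section 1 are due to Burkholder [12]. Their algorithmic use follows [13]; see also the pathwise inequalities of [14]. Making different averages agree at rate $O(1/T)$ is familiar from decentralized optimization [15], and doubling the frequency of a troublesome constraint resembles the reweighting in [16]. The lower bounds combine the resisting oracles of [2, 11] with a vertex argument as in [17].

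## 1. Statement of the problem and auxiliary notions

Let $(E,\|\cdot\|)$ be a finite-dimensional normed space, $B_*$ the unit ball of its dual $(E^*,\|\cdot\|_*)$, and $X\subset E$ a closed convex set. We consider the problem
$$f(x)\to\min_{x\in X},\qquad g_m(x)\le0,\quad m=1,\dots,M,\tag{1}$$
with convex functionals, a solution $x_*$ and optimal value $f^*$. Put $g=\max_m g_m$. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon$ and $g(x)\le\varepsilon$.

One *oracle call* returns the value and a subgradient of one functional at one point. The Lipschitz constant of $g_m$ and the norms of its returned subgradients are at most $L_m>0$, and $M_g=\max_mL_m$. Except in Section 3, $M_f$ plays the same role for $f$. All constants in $O(\cdot)$ are absolute.

Let $d$ be a differentiable, 1-strongly convex prox-function. Let $x^0=\arg\min_Xd$ and $d(x_*)-d(x^0)\le\Theta_0^2$. Put
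$$V(x,u)=d(u)-d(x)-\langle\nabla d(x),u-x\rangle,\qquad \mathrm{Mirr}_x(p)=\arg\min_{u\in X}\{\langle p,u\rangle+V(x,u)\}.$$
Then $\frac12\|x_*-x^0\|^2\le V(x^0,x_*)\le\Theta_0^2$. Intersecting $X$ with a ball if necessary, we assume that $\|x-x^0\|\le R$ on $X$, with $R\le\sqrt2\,\Theta_0$. We consider accuracies $0<\varepsilon\le M_gR$, so that $N\ge1$ and $K\ge M$.

Let $\Lambda\ge0$ be any number such that
$$f(x)\ge f^*-\Lambda\max\{\varepsilon,g(x)\}\qquad\forall x\in X.\tag{2}$$
The value $\Lambda=2M_fR/\varepsilon$ always works, so (2) does not restrict the problem. If Lagrange multipliers exist, their sum also works. For feasibility problems one can take $\Lambda=0$.

We recall the standard inequality for a mirror step (see [4, Lemma 1], applied to a linear functional).

**Lemma 1.** *If $x^+=\mathrm{Mirr}_x(p)$, then $\langle p,x-x_*\rangle-\frac12\|p\|_*^2\le V(x,x_*)-V(x^+,x_*)$.*

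Call $b:B_*\times E^*\to\mathbb R$ a *Burkholder function with constant $\beta\ge1$* if:

- (B1) $b(v,Z)\ge\|Z\|_*$ and $b(v,0)\le\beta$;
- (B2) $b(v,Z)$ is convex in $Z$;
- (B3) $v\mapsto b(v,av-W)$ is concave on $B_*$ for all $a\in[0,1]$ and $W\in E^*$.

The next lemma is a version of Burkholder's construction. Martingales are taken on finite probability spaces, with non-random $y_0$.

**Lemma 2.** *Let $\beta\ge 1$. Suppose that $\mathbb E\|\sum_{i\ge1} a_i(y_i-y_{i-1})\|_*\le\beta$ for all finite $B_*$-valued martingales and all numbers $a_i\in[0,1]$. Then a Burkholder function with constant $\beta$ exists.*

*Proof.* Let $b(v,Z)$ be the supremum of $\mathbb E\|Z+\sum a_i(y_i-y_{i-1})\|_*$ over such martingales with $y_0=v$ and such numbers $a_i$. Then $\|Z\|_*\le b(v,Z)\le\|Z\|_*+\beta$, and (B2) is clear.

For (B3), let $v=\lambda v'+(1-\lambda)v''$, and take any two martingales, with multipliers, starting at $v'$ and $v''$. Build a martingale whose first step has multiplier $a$ and goes from $v$ to $v'$ or $v''$ with probabilities $\lambda$ and $1-\lambda$. Then run the first martingale on its branch while the other branch stands still, and afterwards run the second on its branch. The first step turns $av-W$ into $av'-W$ or $av''-W$. Taking suprema gives (B3). ∎

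Comparison with a Euclidean norm shows that such a $\beta$ exists for every norm. For the standard norms it is small.

**Example 1.** For the $\ell_1$-norm on $\mathbb R^n$ one can take
$$b(v,Z)=3\ln\sum_{i=1}^n(2-v_i^2)\big(e^{Z_i/3}+e^{-Z_i/3}\big),\qquad\beta=3\ln(4n).$$
Properties (B1) and (B2) are immediate. For $|\theta|\le\frac13$ and $|s|\le1$, the second derivative of $(2-s^2)e^{\theta s}$ is at most $(-2+\frac43+\frac29)e^{\theta s}<0$. Hence the sum under the logarithm is concave in $v$ when $Z=av-W$, which gives (B3).

**Example 2.** Consider the $\ell_p$-norm on $\mathbb R^n$, or the Schatten $p$-norm on $n\times n$ matrices, with $1\le p\le2$ and $n\ge8$. Put
$$\tfrac1p+\tfrac1q=1,\qquad\kappa=\min\{q,\ln n\}\ge2 .$$
Then $\|z\|_q\le\|z\|_\kappa\le e\|z\|_q$. For numbers $|a_i|\le1$ and a martingale $y_0,\dots,y_k$,
$$\mathbb E\Big\|\sum a_i(y_i-y_{i-1})\Big\|_\kappa^\kappa\le c_\kappa^\kappa\,\mathbb E\|y_k\|_\kappa^\kappa .$$
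Here $c_\kappa=\kappa-1$ for vectors ([12], applied coordinatewise), and $c_\kappa=O(\kappa)$ for matrices [18]. Thus $\beta=O(\kappa)$.

The function $d(x)=\frac12e^2(\kappa-1)\|x\|^2_{\kappa/(\kappa-1)}$ is 1-strongly convex in the $p$-norm [19]. So for subsets of the unit ball we may take $R=2$ and $\Theta_0^2=e^2\kappa/2$.

From a Burkholder function we build a procedure, called a *compensator*, which makes no oracle calls. Its state is $(C,S,W)\in[0,1]\times E\times E^*$, initially zero. It receives a pair $(c,x)\in\mathbb R\times X$ with $C+c\in[0,1]$. With $u=x-x^0$, it returns a minimizer $y\in B_*$ of $\sup_{v\in B_*}\Phi(y,v)$, where
$$\Phi(y,v)=\langle v,S+cu\rangle-c\langle y,u\rangle+R\,b\big(v,(C+c)v-W-cy\big).$$
It then adds $(c,cu,cy)$ to its state. Put $D=\beta R$.

**Lemma 3.** *After any inputs $(c_i,x_i)$ with answers $y_i$, the state satisfies*
$$\sum_ic_i\langle y_i,x_i-x_*\rangle\ge\|S-C(x_*-x^0)\|-D.\tag{3}$$

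*Proof.* Let $\Psi=\sup_{v\in B_*}\{\langle v,S\rangle+R\,b(v,Cv-W)\}$. Initially $\Psi\le D$.

The function $\Phi$ is concave in $v$. It is convex and continuous in $y$ on the compact set $B_*$. By the minimax theorem [20], the minimizer exists and
$$\Psi_{\rm new}-c\langle y,u\rangle=\min_{y'}\sup_v\Phi(y',v)=\sup_v\min_{y'}\Phi(y',v)\le\sup_v\Phi(v,v)=\Psi_{\rm old}.$$
Summing and using (B1), we get, for every $v\in B_*$,
$$D+\sum_ic_i\langle y_i,x_i-x^0\rangle\ge\langle v,S\rangle+R\|Cv-W\|_*\ge\langle v,S\rangle+\langle W-Cv,x_*-x^0\rangle .$$
Substitute $W=\sum c_iy_i$ and maximize over $v$. ∎

## 2. Mirror descent with control steps in the case of a Lipschitz objective functional

In the method below, productive points need not be feasible. Each constraint is checked on its own schedule. A passed check is followed by a *control step*, which pushes the average of the points accepted by this constraint towards the average of the productive points. If the two averages nevertheless separate, (3) turns the discrepancy into progress towards the stopping rule. That progress pays for checking the constraint twice as often.

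The method has parameters $0<H_0\le H_1$. Put
$$\ell=\log_2\frac{8H_1}{H_0},\qquad T_m=\Big\lceil\frac{112DL_m}{\varepsilon}\Big\rceil,\qquad T=\max_mT_m,$$
$$\gamma=\min\Big\{\frac D{T^2},\ \frac{\Theta_0^2}{2D\ell\sum_mT_m}\Big\},\qquad\eta_m=\gamma T_m.$$
Constraint $m$ has a scale $t_m$ and its own compensator, with state $(C_m,S_m,W_m)$.

**Algorithm 1 (mirror descent with control steps).**

Start from $x^0$ with $I=\emptyset$, $H=P=0$, $t_m=H_0/T_m$ and zero states. For $k=0,1,\dots$ do the following.

1. If $C_m<\frac12$ for all $m$, make a *productive step*. Put
$$h_k=\min\Big\{\frac{\varepsilon}{2\|\nabla f(x^k)\|_*^2},\ \frac1{2\sum_m1/t_m}\Big\},\qquad c_m=\frac{h_k}{t_m}.$$
For each $m$, give $(c_m,x^k)$ to compensator $m$ and receive $y_m$. Put $p_k=h_k\nabla f(x^k)+\sum_m\eta_mc_my_m$. Add $k$ to $I$, $h_k$ to $H$, and $\varepsilon h_k/2$ to $P$.
2. Otherwise choose any $m$ with $C_m\ge\frac12$ and evaluate $g_m(x^k)$.
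   - If $g_m(x^k)>\varepsilon/2$, make a *non-productive step*. Put $h_k=\varepsilon/(2\|\nabla g_m(x^k)\|_*^2)$ and $p_k=h_k\nabla g_m(x^k)$. Add $\varepsilon h_k/4$ to $P$.
   - If $g_m(x^k)\le\varepsilon/2$, make a *control step*. Give $(c,x^k)$ with $c=-C_m$ to compensator $m$, receive $y$, and put $p_k=\eta_mcy$. Then:
     - (i) if $\|S_m\|>5D$, halve $t_m$, add $\eta_mD$ to $P$, and reset the compensator to zero;
     - (ii) otherwise, if this is its $T_m$-th control step since its last reset (or the start), double $t_m$ and reset the compensator.
3. Put $x^{k+1}=\mathrm{Mirr}_{x^k}(p_k)$. Stop if $P\ge4\Theta_0^2$ or $H\ge H_1$.

The output is $\bar x=H^{-1}\sum_{k\in I}h_kx^k$.

**Remark 1.** Each iteration makes exactly one oracle call. If $\nabla f(x^k)=0$, the first entry of the minimum is $+\infty$. On a non-productive step $\nabla g_m(x^k)\ne0$, because $g_m(x_*)\le0$. On a productive step $\sum_mc_m\le\frac12$, so every $C_m$ stays in $[0,1]$.

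**Lemma 4.** *Algorithm 1 stops after at most*
$$1+16N+24\,\Theta_0^2T^2/D^2+51\,\ell\sum_mT_m\tag{4}$$
*iterations. At that moment $H>0$ and*
$$H\big(f(\bar x)-f^*-\varepsilon\big)\le2\Theta_0^2-P,\tag{5}$$
$$Hg(\bar x)\le\varepsilon\,(7H+H_0)/8.\tag{6}$$

*Proof.* 1) *Series.* The resets divide the inputs of compensator $m$ into *series*, during each of which $t_m$ is constant. Call a series *broken* if it ends by rule (i), and *complete* if it ends by rule (ii). Let $F_m$ and $U_m$ be their numbers. There is also one final *open* series, possibly empty.

In every series the positive coefficients $c$ sum to at most $T_m$, and so do the absolute values of the negative ones. Indeed, a finished series has at most $T_m$ control steps and ends with $C_m=0$. The open series has fewer control steps and ends with $C_m\le1$.

A complete series of scale $t$ has $T_m$ control steps, each with $|c|\ge\frac12$. The productive step sizes within it therefore satisfy
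$$\sum h_k\ge tT_m/2.\tag{7}$$
Since $H<H_1$ at each control step, we always have $t_m\le4H_1/T_m$. As $t_m=2^{U_m-F_m}H_0/T_m$, at all times
$$U_m+1\le F_m+\ell.\tag{8}$$

2) *Number of iterations.* Consider any initial segment of iterations after which the method has not stopped, so that $P<4\Theta_0^2$.

A non-productive step adds at least $\varepsilon^2/(8M_g^2)$ to $P$. A productive step with $h_k$ equal to the first entry of the minimum adds at least $\varepsilon^2/(4M_f^2)$. There are at most $16N$ steps of these two kinds.

Every other productive step has $\sum_mc_m=\frac12$. By (8), constraint $m$ has at most $2F_m+\ell$ series. So these productive steps and the control steps together number at most $3\sum_mT_m(2F_m+\ell)$. Finally, $\gamma D\sum_mT_mF_m\le P<4\Theta_0^2$, and hence
$$6\sum_mT_mF_m\le\frac{24\Theta_0^2}{\gamma D}\le\frac{24\Theta_0^2T^2}{D^2}+48\,\ell\sum_mT_m .$$
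Adding the last iteration gives (4).

3) *The objective.* Put $e_k=\langle p_k,x^k-x_*\rangle-\frac12\|p_k\|_*^2$. By Lemma 1, $\sum_ke_k\le\Theta_0^2$.

On a productive step, the Cauchy–Schwarz inequality and $\sum_m c_m\le\frac12$ give
$$\tfrac12\|p_k\|_*^2\le h_k^2\|\nabla f(x^k)\|_*^2+\Big(\sum_m\eta_mc_m\Big)^2\le\frac{\varepsilon h_k}2+\frac12\sum_m\eta_m^2c_m.$$
Therefore
$$e_k\ge h_k\big(f(x^k)-f^*-\varepsilon\big)+\frac{\varepsilon h_k}2+\sum_m\Big(\eta_mc_m\langle y_m,x^k-x_*\rangle-\frac{\eta_m^2c_m}2\Big).$$
On a non-productive step, $e_k\ge h_kg_m(x^k)-\varepsilon h_k/4\ge\varepsilon h_k/4$. On a control step,
$$e_k\ge\eta_mc\langle y,x^k-x_*\rangle-\eta_m^2|c|/2 .$$

Group the terms containing $\eta_m$ by series. Within one series the quadratic terms total at most $\eta_m^2T_m=\eta_m\gamma T_m^2\le\eta_mD$. By (3), each series thus contributes at least $-2\eta_mD$. A broken series ends with $C_m=0$ and $\|S_m\|>5D$, so it contributes at least $3\eta_mD$. By (8) and the choice of $\gamma$, all series together contribute at least
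$$\sum_m\eta_mD\big(3F_m-2(U_m+1)\big)\ge\sum_m\eta_mD(F_m-2\ell)\ge\sum_m\eta_mDF_m-\Theta_0^2 .$$
By the definition of $P$, it follows that
$$\sum_{k\in I}h_k\big(f(x^k)-f^*-\varepsilon\big)\le2\Theta_0^2-P .$$
If $I$ were empty, we would have $P\le2\Theta_0^2$ and $H=0$, and the method could not have stopped. So $H>0$, and convexity of $f$ gives (5).

4) *The constraints.* Fix $m$. Let its series have scales $t^{(1)},\dots,t^{(r)}$ and final states $C^{(i)},S^{(i)}$, taken before the reset. Only $C^{(r)}$ can be nonzero.

Give each control point of series $i$ the weight $t^{(i)}|c|$, and give $x_*$ the weight $t^{(r)}C^{(r)}$. These weights sum to $H$. The weighted average $z$ of these points satisfies $g_m(z)\le\varepsilon/2$, and
$$H(\bar x-z)=\sum_{i=1}^rt^{(i)}\big(S^{(i)}-C^{(i)}(x_*-x^0)\big).$$

Each bracket has norm at most $5D+2R\le7D$. To see this, consider the last control step of the series that did not end it, or the start of the series if there is no such step. At that moment $C_m=0$ and $\|S_m\|\le5D$. The later positive inputs have total weight $c\le1$. After them $c(u-x^0)$ is subtracted, where $u$ is the final control point or $x_*$.

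Let $\sigma_U$ and $\sigma_F$ be the sums of the scales of the complete and the broken series. Telescoping gives $t^{(r)}-t^{(1)}=\sigma_U-\sigma_F/2$, and (7) gives $\sigma_U\le2H/T_m$. Hence
$$\sum_it^{(i)}=\sigma_U+\sigma_F+t^{(r)}\le3\sigma_U+2t^{(1)}\le\frac{6H+2H_0}{T_m}.$$
Consequently
$$Hg_m(\bar x)\le\frac{\varepsilon H}2+\frac{7DL_m(6H+2H_0)}{T_m}\le\frac{\varepsilon H}2+\frac{\varepsilon(6H+2H_0)}{16},$$
which is (6). ∎

**Theorem 1.** *Let $\Lambda$ satisfy (2), and put*
$$H_0=\frac{2\Theta_0^2}{(1+\Lambda)\varepsilon},\qquad H_1=\frac{8\Theta_0^2}{\varepsilon},$$
*so that $\ell=5+\log_2(1+\Lambda)$. Then Algorithm 1 returns an $\varepsilon$-solution of (1). The total number of oracle calls is*
$$O\Big(\frac{\max\{M_f^2,M_g^2\}\Theta_0^2}{\varepsilon^2}+\ell\sum_{m=1}^M\Big(1+\frac{\beta L_mR}\varepsilon\Big)\Big),\tag{9}$$
*and in particular $O(N+\ell K)$.*

*Proof.* Since $\varepsilon\le DM_g$, we have $T\le113DM_g/\varepsilon$. So (4) implies (9).

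As $P\ge\varepsilon H/2$, either stopping condition gives $P\ge4\Theta_0^2$. By (5),
$$H\big(f^*+\varepsilon-f(\bar x)\big)\ge2\Theta_0^2.\tag{10}$$
In particular, $f(\bar x)\le f^*+\varepsilon$.

Suppose that $H<H_0$. Then (6) gives $H\max\{\varepsilon,g(\bar x)\}\le\varepsilon H_0$. By (2) and (10),
$$2\Theta_0^2\le\varepsilon H+\Lambda\varepsilon H_0<(1+\Lambda)\varepsilon H_0=2\Theta_0^2,$$
a contradiction. So $H\ge H_0$, and (6) gives $g(\bar x)\le\varepsilon$. ∎

The logarithm of $\Lambda$ can be exchanged for a double logarithm.

**Corollary 1.** *An $\varepsilon$-solution can be found deterministically with $O\big((N+K)\ln\ln(16+\Lambda)\big)$ oracle calls.*

*Proof.* Put $a=2\Theta_0^2/(3(1+\Lambda)\varepsilon)$ and $J=\lceil\log_2(4+4\Lambda)\rceil$. Let run $j$ be Algorithm 1 with $H_0=2^ja$ and $H_1=3H_0$. Here $\ell<5$, so a run costs $O(N+K)$ calls. Call a run *long* if it ends with $H\ge H_1$, and *short* otherwise. A short run ends with $P\ge4\Theta_0^2$.

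Run 0 is long. Otherwise (6) would give $H\max\{\varepsilon,g(\bar x)\}\le3\varepsilon a$, and then (2) and (10) would give $2\Theta_0^2<3(1+\Lambda)\varepsilon a=2\Theta_0^2$.

If run $J$ is long, it has $H\ge H_0$ and $P\ge\varepsilon H_1/2\ge4\Theta_0^2$. Its output is then an $\varepsilon$-solution by (5) and (6).

Otherwise bisection finds, in $O(\ln J)$ runs, an index $j$ for which run $j$ is long and run $j+1$ is short. Average their outputs with their values of $H$ as weights. Denote the result by $\hat x$ and the total weight by $\hat H$, so that $\hat H\ge3\cdot2^ja$. Adding (5) for the two runs gives $\hat H(f(\hat x)-f^*-\varepsilon)\le0$. Adding (6) gives
$$\hat Hg(\hat x)\le\varepsilon(7\hat H+3\cdot2^ja)/8\le\varepsilon\hat H .\qquad ∎$$

The method of [4] computes only $O(N)$ subgradients and needs no Lipschitz constants. Each of these properties can be retained.

**Corollary 2.** *An $\varepsilon$-solution can be found deterministically with $O(N)$ subgradients and $O(N+\ell K)$ values of individual constraints, where $\ell=5+\log_2(1+\Lambda)$.*

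*Proof.* If $MN<\ell K$, use the method of [4]. Otherwise split the constraints into $B=\min\{M,\lfloor MN/(\ell K)\rfloor\}$ groups of size at most $\lceil M/B\rceil$, and apply Theorem 1 to the group maxima. There are $O(N+\ell KB/M)=O(N)$ iterations. Each uses at most one subgradient and $\lceil M/B\rceil=O(1+\ell K/N)$ values. ∎

**Corollary 3.** *Without knowledge of $M_f$, $L_m$ or $\Lambda$, a deterministic method finds an $\varepsilon$-solution and stops after $O(N+K\ln(2+K))$ oracle calls.*

*Proof.* For $Q=M,2M,4M,\dots$, run the method of Theorem 1 with $\Lambda=Q$ and with every $L_m$ replaced by
$$G=\varepsilon\min\{\sqrt Q/\Theta_0,\ Q/(DM\ell)\}.$$
Abort the run after $c_0Q$ iterations, where $c_0$ is a sufficiently large absolute constant.

The proof of (5) does not use the validity of $L_m$ or $\Lambda$. So any run that stops by itself has $f(\bar x)\le f^*+\varepsilon$. Check $g(\bar x)\le\varepsilon$ with $M$ calls, and finish if it holds.

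If $Q\ge2N$ and $Q\ge(5+\log_2(1+Q))K$, then $G\ge M_g$ and $Q\ge2\sqrt N\ge2M_fR/\varepsilon$. Theorem 1 then applies, and its bound is $O(Q)$, so the run succeeds. This happens for some $Q=O(N+K\ln(2+K))$, and the budgets form a geometric progression. ∎

## 3. The method in the case of nonstandard growth of the objective functional

Now let $f$ be any finite convex functional on $E$, with the oracle returning its subgradients on $E$. Following [21, Section 3.2], put
$$\omega(\delta)=\max\{f(u)-f^*:\ u\in E,\ \|u-x_*\|\le\delta\}.$$
Unlike in [4], the maximum is taken over the whole ball, not only over its part in $X$.

**Algorithm 2 (nonstandard growth).** Fix $\delta,\sigma>0$. On productive steps of Algorithm 1, replace $\varepsilon$ by $\tau_k=\sigma+\delta\|\nabla f(x^k)\|_*$, both in $h_k$ and in the increment of $P$. Nothing else changes.

**Theorem 2.** *Let $\Delta\ge f^*+\omega(\delta)-\min_Xf$, and put $H_0=2\Theta_0^2/(\sigma+\Delta)$ and $H_1=8\Theta_0^2/\sigma$. Then the output of Algorithm 2 satisfies*
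$$f(\bar x)-f^*\le\omega(\delta)+\sigma,\qquad g(\bar x)\le\varepsilon .$$
*The number of oracle calls is*
$$O\Big(\frac{\Theta_0^2}{\delta^2}+\frac{M_g^2\Theta_0^2}{\varepsilon^2}+K\ln\Big(2+\frac\Delta\sigma\Big)\Big).$$

*Proof.* Parts 1) and 4) of the proof of Lemma 4 are unchanged.

In part 2), a productive step with $h_k=\tau_k/(2\|\nabla f(x^k)\|_*^2)$ now adds at least $\delta^2/4$ to $P$. Since $\ell=5+\log_2(1+\Delta/\sigma)$, the stated number of calls follows.

For part 3), take a unit vector $w$ with $\langle\nabla f(x^k),w\rangle=\|\nabla f(x^k)\|_*$. The subgradient inequality at $x_*+\delta w$ gives
$$\langle\nabla f(x^k),x^k-x_*\rangle\ge f(x^k)-f^*-\omega(\delta)-\sigma+\tau_k .$$
Also $h_k^2\|\nabla f(x^k)\|_*^2\le\tau_kh_k/2$. So (5) holds with $\omega(\delta)+\sigma$ in place of $\varepsilon$.

Since $P\ge\sigma H/2$, the method ends with $P\ge4\Theta_0^2$. Therefore
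$$2\Theta_0^2\le H\big(f^*+\omega(\delta)+\sigma-f(\bar x)\big)\le H(\sigma+\Delta).$$
This gives the bound for $f(\bar x)$ and also $H\ge H_0$. Then (6) gives $g(\bar x)\le\varepsilon$. ∎

**Remark 2.** Let $f=\max_if_i$, where the $f_i$ are convex with $L$-Lipschitz gradients. Then $\omega(\delta)\le\delta\max_i\|\nabla f_i(x_*)\|_*+L\delta^2/2$. With $\delta=\varepsilon$ and $\sigma=\varepsilon^2$, Theorem 2 gives an estimate of the type in [4, Corollaries 1 and 2], up to an added $\varepsilon^2$. The term of order $\varepsilon^{-2}$ in the cost is no longer multiplied by $M$.

## 4. Lower oracle bounds for the standard prox-structures

Let $p$, $q$ and $\kappa$ be as in Example 2. It suffices to consider $f\equiv0$.

**Theorem 3.** *Let $M\ge1$, $0<\varepsilon\le1/24$ and $n\ge(M/\varepsilon^2)^4$. Suppose that a deterministic method makes at most*
$$\frac\kappa{144}\Big(\frac M\varepsilon+\frac1{\varepsilon^2}\Big)$$
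*oracle calls at arbitrary points of $\mathbb R^n$. Then there are functionals $g_1,\dots,g_M$ such that:*

- *each $g_m$ is a maximum of affine functionals with gradients in $[-1,1]^n$;*
- *$g(x_*)\le0$ for some point $x_*$ of the standard simplex with $\|x_*\|_p\le e\,n^{-1/q}$;*
- *the output $\bar x$ of the method has $g(\bar x)>\varepsilon$.*

*Proof.* The oracle always returns the gradient of the first active affine piece. Put $\alpha=3\varepsilon$. Since $\ln n\le\frac32n^{1/4}$, we have
$$M\kappa/\varepsilon^2\le\tfrac32\sqrt n,\qquad e^{\kappa/2}\le\sqrt n.\tag{11}$$
We use the following fact. If a polytope is cut out of a box by $j$ linear equations, then each of its vertices has at most $j$ coordinates strictly between their bounds. We may also pad the method with dummy calls.

1) *The case $M\ge1/\varepsilon$.* Put $r=\lfloor\kappa/(4\alpha)\rfloor-1\ge\kappa/(24\varepsilon)$. The method makes at most $\kappa M/(72\varepsilon)\le r\lfloor M/2\rfloor$ calls. Divide them into rounds $1,\dots,r$ of $\lfloor M/2\rfloor$ calls each.

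Let $A_{-1}=\{1,\dots,n\}$. For $s=0,\dots,r$, make the following choices after round $s$ (round 0 is empty).

- Let $J_s$ consist of exactly $\lceil M/2\rceil$ constraints not queried in round $s$.
- Consider the vectors $z$ that vanish outside $A_{s-1}$, satisfy $\alpha-1\le z_i\le\alpha$ and $\sum_iz_i=0$, and are orthogonal to all points queried so far. For $s=r$, also require $z\perp\bar x$. This polytope contains 0. Let $z_s$ be one of its vertices.
- Put $A_s=\{i:z_{s,i}=\alpha\}$.

Define
$$\xi_0(x)=\alpha-\langle z_0,x\rangle,\qquad\xi_s(x)=\langle z_{s-1}-z_s,x\rangle\quad(s\ge1),$$
$$l_{m,t}=\sum_{s\le t:\ m\in J_s}\xi_s,\qquad g_m=\max_{0\le t\le r}l_{m,t}.$$

In round $s$ the oracle answers according to $\max_{t<s}l_{m,t}$, which is already defined. These answers agree with $g_m$. Indeed, if $(m,x)$ is queried in round $s$, then $m\notin J_s$ and $\xi_j(x)=0$ for $j>s$. Hence $l_{m,t}(x)=l_{m,s-1}(x)$ for all $t\ge s$.

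For a fixed coordinate $i$, the sequence $0,z_{0,i},z_{1,i},\dots$ is an initial part of a sequence $0,\alpha,\dots,\alpha,w,0,0,\dots$ with $w\in[\alpha-1,\alpha)$, where the block of $\alpha$'s may be empty. Its positive increments sum to at most 1, and its negative increments to at least $-1$. So $\nabla l_{m,t}\in[-1,1]^n$.

At the output,
$$\sum_mg_m(\bar x)\ge\lceil M/2\rceil\sum_{s=0}^r\xi_s(\bar x)=\lceil M/2\rceil\big(\alpha-\langle z_r,\bar x\rangle\big)=\lceil M/2\rceil\,\alpha .$$
Thus $g(\bar x)\ge\alpha/2>\varepsilon$.

It remains to find $x_*$. Since $\sum_{i\in A_{s-1}}(\alpha-z_{s,i})=\alpha|A_{s-1}|$, at most $\alpha|A_{s-1}|$ coordinates of $z_s$ equal $\alpha-1$. The number of equations is at most $r\lfloor M/2\rfloor+2\le(r+1)M$. Therefore
$$|A_s|\ge(1-\alpha)|A_{s-1}|-(r+1)M .$$
Using $1-\alpha\ge e^{-2\alpha}$ and (11), we obtain
$$|A_r|\ge e^{-\kappa/2}n-\frac{M\kappa}{4\alpha^2}\ge\tfrac12e^{-\kappa/2}n\ge e^{-\kappa}n .$$
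Let $x_*$ be the uniform probability vector on $A_r$. Then $\langle z_s,x_*\rangle=\alpha$ for all $s$, so $g(x_*)=0$. Also $\|x_*\|_p=|A_r|^{-1/q}\le e\,n^{-1/q}$.

2) *The case $M<1/\varepsilon$.* All constraints will coincide. Put $r=\lfloor\kappa/(2\alpha^2)\rfloor$. The method makes at most $\kappa/(72\varepsilon^2)\le r-1$ calls. Let $x_1,\dots,x_{r-1}$ be the queried points, and let $x_r=\bar x$. Products of vectors below are coordinatewise.

Start with $w_0=(1/n,\dots,1/n)$. Given $x_s$, let $v_s$ be a vertex of the polytope of all $v\in[-1,1]^n$ orthogonal to
$$x_1,\dots,x_s,\qquad w_{s-1},\qquad w_{s-1}^2,\qquad w_{s-1}v_1,\dots,w_{s-1}v_{s-1}.$$
Put $w_s=w_{s-1}(1+\alpha v_s)$ and
$$g(x)=\max_{s\le r}\{\alpha/2-\langle v_s,x\rangle\}.$$
At $x_s$, all pieces with index at least $s$ equal $\alpha/2$. So the first $s$ pieces determine the answer to call $s$, and $g(\bar x)\ge\alpha/2>\varepsilon$.

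By the orthogonality conditions, each $w_s$ is a probability vector, and
$$\|w_s\|_2^2\le(1+\alpha^2)^s/n\le e^{\kappa/2}/n\le n^{-1/2}.$$
By (11), at most $2s+1\le3r\le\sqrt n/4$ coordinates of $v_s$ differ from $\pm1$. By the Cauchy–Schwarz inequality, their $w_{s-1}$-mass is at most $\frac12$. Hence
$$\langle v_s,w_s\rangle=\alpha\langle v_s^2,w_{s-1}\rangle\ge\alpha/2 .$$
The last group of orthogonality conditions gives $\langle v_s,w_r\rangle=\langle v_s,w_s\rangle$. So $x_*=w_r$ is feasible. Finally, Hölder's inequality gives $\|w_r\|_p\le\|w_r\|_1^{1-2/q}\|w_r\|_2^{2/q}\le e\,n^{-1/q}$. ∎

**Corollary 4.** *Let $X$ be the unit ball of the $\ell_p$-norm or the Schatten $p$-norm, $1\le p\le2$, or the simplex with the $\ell_1$-norm. Let all functionals be 1-Lipschitz, $\varepsilon\le1/72$ and $n\ge(M/\varepsilon^2)^4$. On problems satisfying (2) with $\Lambda=O(1)$, the optimal worst-case number of calls of a deterministic method equals, up to absolute constants,*
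$$\min\Big\{\frac p{p-1},\ \ln n\Big\}\cdot\Big(\frac M\varepsilon+\frac1{\varepsilon^2}\Big).\tag{12}$$
*On all solvable problems it exceeds (12) by at most a factor $O(\ln\ln(1/\varepsilon))$, and by at most a constant factor when $M\le1/(\varepsilon\ln(1/\varepsilon))$.*

*Proof.* The upper bounds follow from Example 2, Theorem 1 and Corollary 1.

For the simplex, the lower bound is Theorem 3. For the $\ell_p$-ball, apply Theorem 3 with accuracy $e\varepsilon$ and pass to the functionals $e^{-1}g_m(e\,n^{-1/q}x)$. They are 1-Lipschitz and have a common feasible point in the unit ball. For matrices, apply these functionals to the diagonal, whose $\ell_p$-norm is at most the Schatten $p$-norm of the matrix. ∎

**Remark 3.** On the simplex with the entropy prox-function, $\Theta_0^2=\ln n$. For $\varepsilon=1/24$ and unit Lipschitz constants we have $N=1152\ln n$. When $n\ge(576M)^4$, Theorem 3 then requires more than $M\ln n/6=MN/6912$ calls. Thus no deterministic bound $O(N+MN^{\theta})$ with $\theta<1$ holds for all prox-structures. In particular, $\beta R$ in (9) cannot be replaced by $\Theta_0$.

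## 5. Concluding remarks

For the standard prox-structures and bounded multipliers, the cost $M\kappa/\varepsilon^2$ of the method of [4] is reduced by a factor of order $\min\{M,1/\varepsilon\}$. In large dimension no deterministic method does better. Estimate (9) also charges each constraint for its checks according to its own Lipschitz constant.

These results concern oracle calls. Every productive step solves an auxiliary convex–concave problem for each constraint or group of constraints. This problem is explicit in Example 1, but Lemma 2 gives no efficient formula for a general norm. The absolute constants are large, and no practical speed-up is claimed. For very large $M$, the randomized Euclidean bound of [7] remains smaller, and Theorem 3 shows that it has no deterministic counterpart. We have not determined whether the double logarithm in Corollary 1 can be removed when the multipliers are unbounded.
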